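# Treatment Effect Risk in Small Clusters: When Two, Three or Four Units Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds on the conditional value at risk (CVaR) of individual treatment effects can reveal harm that an average conceals, but they miss heterogeneity caused by unrecorded factors. We study individually randomized experiments on clusters of $m$ units, such as twins. We assume no interference and that the units are i.i.d. given an unobserved cluster factor. We ask when the sharp bounds equal those of an oracle who observes that factor.

Suppose the observed law of a treatment arm fits an additive model with log-concave noise and non-constant sub-Gaussian cluster effects. We prove that no other latent model, additive or not, fits it if and only if $m\ge 2+e$, where $e$ is the number of exponential tails of the noise. The threshold is two for Gaussian or uniform noise, three for exponential or Gumbel noise, and four for Laplace or logistic noise. When both arms reach their thresholds, the oracle bounds are identified. Below the threshold, the sharp lower bound is strictly smaller if the arms share their noise law and the cluster effects are, for example, non-degenerate bivariate normal.

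We also show that the threshold is three for Poisson and gamma outcomes whose non-constant natural parameter lies in a compact set, and that four units suffice for every complete model. Under a second moment bound, we give finite-sample confidence bands that are valid for all conditionally i.i.d. models and converge to the oracle bounds in the identified cases.

## 1 Introduction and Motivation

A treatment can help on average and still harm many of those who receive it. Kallus [2023] measures this risk by the CVaR of the individual treatment effect (ITE), the mean effect among a given fraction of worst-affected individuals. He bounds it using the variability of effects between covariate groups. Nussli and Roth give a complementary bound that uses the variability within groups. In a linear Gaussian example, they merge the two into one formula.

For observed covariates, the best combination is known. One couples the potential outcomes co-monotonically within each group and pools the resulting effects [Fan and Park, 2010, Fan et al., 2017]. Ji et al. [2023] and Lin et al. [2025] develop estimation for such covariate-assisted bounds. These bounds can still be uninformative when the factor that separates winners from losers was not recorded.

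Often, several units share this factor, as siblings or littermates do. The usual way to exploit this is to assume that the factor enters additively, with independent noise. Two units then identify its distribution [Kotlarski, 1967], and related arguments identify distributions of effects in panels [Arellano and Bonhomme, 2012]. Another approach uses three measurements and injectivity conditions [Hu and Schennach, 2008, Allman et al., 2009]. Both establish uniqueness within a restricted class. They leave open whether a model outside the class fits the same data and implies much less harm.

We therefore restrict the competing models only by requiring conditionally i.i.d. units. For log-concave additive noise and sub-Gaussian cluster effects, we find the exact cluster size at which all competitors are excluded. Four units always suffice, and each tail of the noise that is lighter than exponential saves one unit. In particular, the Gaussian formula of Nussli and Roth is the sharp lower bound in an experiment on pairs that share their covariate, even if the covariate is never observed and the analyst assumes neither linearity nor normality.

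The closest earlier work is Vandermeulen and Scott [2019], whose notion of a determined mixture we use. They show that finite mixtures are determined by four draws if the components are linearly independent, and by two if they are jointly irreducible. Our four-unit result extends the first statement to general mixing laws. The second does not cover our setting, since three Gaussian shifts already fail to be jointly irreducible. Our analytic tool is the Phragmén–Lindelöf argument behind the uncertainty principle of Hardy [1933]. To our knowledge, the thresholds and their consequences for treatment risk are new.

Sections 1.1 and 1.2 set up the problem. Section 2 contains the results on identification and inference, Section 3 evaluates them in two designs, and Section 4 concludes. The remaining proofs are in the Appendix.

### 1.1 Setting

A cluster consists of $m$ units and an unobserved factor $U$ with values in an arbitrary standard Borel space. Unit $j$ has real potential outcomes $(Y_j^{(0)},Y_j^{(1)})$. We maintain the following throughout.

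**Assumption 1.** *Given $U$, the $m$ pairs of potential outcomes are i.i.d., and $\mathbb E|Y^{(a)}|<\infty$. The assignment $A\in\{0,1\}^m$ is independent of $U$ and the potential outcomes, and has a known law with full support. We observe $A$ and $Y_j=Y_j^{(A_j)}$, $j\le m$.*

The dependence between the two potential outcomes of one unit is unrestricted. Let $Q_a$ be the conditional law of $Y^{(a)}$ given $U$, and let $\Lambda$ be the law of the random pair $(Q_0,Q_1)$. Knowing the law $\mathbb P_\Lambda$ of the observed data is equivalent to knowing
$$
\mathbb E\,[Q_{a_1}\otimes\cdots\otimes Q_{a_m}],\qquad a\in\{0,1\}^m. \tag{1}
$$

**Notation.** We write $Qf=\int f\,dQ$, and $Q^{-1}$ for the quantile function of $Q$. A law $\pi$ on $\mathbb R$ is *sub-Gaussian* if $\int e^{x\theta}\pi(d\theta)\le Ce^{Cx^2}$ for some $C$ and all real $x$. This includes normal and compactly supported laws. Constants $C$ may change from line to line.

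### 1.2 Problem Definition

Large outcomes are harmful, and the ITE is $\delta=Y^{(1)}-Y^{(0)}$. For a tail mass $\alpha\in(0,1)$, the treatment risk is [Rockafellar and Uryasev, 2002]
$$
\mathrm{CVaR}_\alpha(\delta)=\min_{c\in\mathbb R}\Big\{c+\tfrac1\alpha\,\mathbb E(\delta-c)_+\Big\}. \tag{2}
$$
Any $(1-\alpha)$-quantile attains the minimum. With $V$ uniform on $(0,1)$ and independent of $U$, define
$$
\Delta^-=Q_1^{-1}(V)-Q_0^{-1}(V),\qquad \Delta^+=Q_1^{-1}(V)-Q_0^{-1}(1-V),
$$
and put $\psi^\pm_\alpha(\Lambda)=\mathrm{CVaR}_\alpha(\Delta^\pm)$.

**Lemma 1** (Cambanis et al. [1976], Fan and Park [2010]). *The values of $\mathrm{CVaR}_\alpha(\delta)$ compatible with $\Lambda$ form the interval $[\psi_\alpha^-(\Lambda),\psi_\alpha^+(\Lambda)]$.*

We call this the *oracle interval*, because it is the identified set when $U$ is observed. Without $U$, the identified set is
$$
\mathcal I_{m,\alpha}=\bigcup_{\Lambda':\ \mathbb P_{\Lambda'}=\mathbb P_\Lambda}\big[\psi_\alpha^-(\Lambda'),\psi_\alpha^+(\Lambda')\big]. \tag{3}
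$$
The union runs over all laws $\Lambda'$ that fit the data, with no condition on their dimension or form. We ask for which $m$ it equals the oracle interval.

## 2 Main Results

### 2.1 Latent Structure and Partial Identification

We begin with one arm. A *model* is a measurable family $(P_\theta)$ of laws on $\mathbb R$ together with a law $\pi$ for $\theta$. A random probability measure $Q$ is an *$m$-match* if
$$
\mathbb E\,Q^{\otimes m}=\int P_\theta^{\otimes m}\,\pi(d\theta).
$$
An $m$-match is also a $k$-match for $k<m$. The model is *$m$-determined* if every $m$-match has the same law as the random measure $P_\theta$. It is *complete* if $g=0$ is the only $g\in L^{4/3}(\pi)$ with $\int g(\theta)P_\theta\,\pi(d\theta)=0$.

Call the right tail of a law $\nu$ *light* if $\int e^{sy}\nu(dy)<\infty$ for all $s>0$. Define a light left tail in the same way with $s<0$. Let $e(\nu)\in\{0,1,2\}$ count the tails that are not light. For a log-concave density, these are its exponential tails.

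**Theorem 1.**

*(a) Let $P_\theta$ be the law of $\theta+\varepsilon$ with $\varepsilon\sim\nu$, and let $\pi$ be sub-Gaussian. For every $\nu$, the model is complete and $(2+e(\nu))$-determined. If $\nu$ has a log-concave density and $\pi$ is not a point mass, then*
$$
\text{the model is $m$-determined}\iff m\ge 2+e(\nu).
$$

*(b) Let $P_\theta(dy)=e^{\theta y-K(\theta)}\rho(dy)$, where $\rho$ is equivalent to counting measure on $\mathbb N_0$ or to Lebesgue measure on $(0,\infty)$. Suppose $\pi$ is not a point mass and has compact support in the interior of the natural parameter space. Then the model is complete, and it is $m$-determined if and only if $m\ge3$.*

*(c) Every complete model, on any parameter space, is $4$-determined.*

Under the stated conditions on $\pi$, this gives the following thresholds.

| Outcome given the cluster factor | Smallest sufficient $m$ |
|---|---|
| Shift of Gaussian or uniform noise | 2 |
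| Shift of exponential or Gumbel noise | 3 |
| Poisson, negative binomial of fixed size, gamma of fixed shape | 3 |
| Shift of Laplace or logistic noise | 4 |

We prove the statement about pairs here and the rest in Appendix 5.2. The first lemma is the complex-analytic step in Hardy's theorem.

**Lemma 2.** *An entire function $h$ that is bounded on $\mathbb R$ and satisfies $|h(x+iy)|\le Ce^{Cx^2}$ is constant.*

*Proof.* Let $B=\max(C,\sup_{\mathbb R}|h|)$ and $\eta>0$. The function $h_\eta(z)=h(z)e^{i\eta z^2/2}$ has modulus $|h(z)|e^{-\eta xy}$. In the part of the closed first quadrant where $\eta y\ge Cx$, this is at most $C$. The rest of the quadrant is a sector of opening less than $\pi/2$. There $|h_\eta(z)|\le Ce^{C|z|^2}$, and $|h_\eta|\le B$ on both boundary rays. The Phragmén–Lindelöf principle gives $|h_\eta|\le B$ in the sector.

Letting $\eta\downarrow0$ bounds $h$ in the first quadrant. Applying this to $h(-z)$ and $\overline{h(\pm\bar z)}$ covers the other quadrants. Liouville's theorem finishes the proof. □

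The next lemma shows that a nonnegative process with the second moments of $e^{s\theta}$ must itself be an exponential.

**Lemma 3.** *Let $\pi$ be sub-Gaussian and $\Psi(s)=\int e^{s\theta}d\pi$. Let $(M(s))_{s\in\mathbb R}$ be a nonnegative process with continuous paths, $M(0)=1$, and*
$$
\mathbb E[M(s)M(t)]=\Psi(s+t)\qquad\text{for all real }s,t. \tag{4}
$$
*Then, almost surely, $M(s)=e^{s\theta'}$ for all $s$, where $\theta'\sim\pi$.*

*Proof.* Put $e_z(\theta)=e^{z\theta}$. The map $z\mapsto e_z$ is entire with values in complex $L^2(\pi)$, and $\|e_{x+iy}\|_2^2=\Psi(2x)$. By (4), the map $e_s\mapsto M(s)$ extends to a linear isometry on the closed span of $\{e_s:s\in\mathbb R\}$.

This span contains every $e_z$. Indeed, if $g$ is orthogonal to it, then the entire function $z\mapsto\langle e_z,g\rangle$ vanishes on $\mathbb R$ and hence everywhere. Write $M(z)$ for the image of $e_z$.

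Fix a real $a$ and an event $E$, and consider the entire function
$$
h(z)=\mathbb E\big[\mathbf 1_E\,M(z)M(a-z)\big].
$$
Cauchy–Schwarz gives
$$
|h(x+iy)|\le\Psi(2x)^{1/2}\,\Psi(2a-2x)^{1/2}\le Ce^{Cx^2}.
$$
On the real axis, nonnegativity gives the much stronger bound
$$
0\le h(x)\le\mathbb E[M(x)M(a-x)]=\Psi(a).
$$
By Lemma 2, $h(x)=h(0)=\mathbb E[\mathbf 1_EM(a)]$. Since $E$ is arbitrary, $M(x)M(a-x)=M(a)$ almost surely.

This identity holds simultaneously for rational $x,a$, and then for all real $x,a$ by continuity. Hence $M(s)=e^{s\theta'}$ with $\theta'=\log M(1)$. Taking $t=0$ in (4) gives $\theta'\sim\pi$. □

*Proof that pairs suffice in Theorem 1(a) when $e(\nu)=0$.* Let $Q$ be a $2$-match and set
$$
M(s)=\frac{\int e^{sy}Q(dy)}{\int e^{sy}\nu(dy)}.
$$
Tonelli's theorem gives (4). In particular, $M$ is almost surely finite at all integers, so it is finite and continuous on $\mathbb R$. By Lemma 3, $Q$ has the moment generating function of $P_{\theta'}$ with $\theta'\sim\pi$. Thus $Q=P_{\theta'}$. □

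We now return to two arms. Call $\Lambda$ *additive* if $Q_a$ is the shift of a fixed law $\nu_a$ by a random amount $\theta_a$, and write $\tau=\theta_1-\theta_0$. The pair $(\theta_0,\theta_1)$ may have any dependence.

**Theorem 2.**

*(a) Let $m\ge2$. If each of $Q_0,Q_1$ follows a complete, $m$-determined model, then the observed law determines $\Lambda$, and $\mathcal I_{m,\alpha}$ is the oracle interval for all $\alpha$. In particular, suppose $\Lambda$ is additive with sub-Gaussian $\theta_0,\theta_1$, and $m\ge2+\max_a e(\nu_a)$. Then the endpoints of $\mathcal I_{m,\alpha}$ are*
$$
\mathrm{CVaR}_\alpha\big(\tau+\nu_1^{-1}(V)-\nu_0^{-1}(V)\big)
\quad\text{and}\quad
\mathrm{CVaR}_\alpha\big(\tau+\nu_1^{-1}(V)-\nu_0^{-1}(1-V)\big). \tag{5}
$$

*(b) Suppose $\Lambda$ is additive and $\nu_0=\nu_1=\nu$ has a log-concave density. Let $c$ be a $(1-\alpha)$-quantile of $\tau$. Assume that, with positive probability, both $\mathbb P(\tau<c\mid\theta_0)$ and $\mathbb P(\tau>c\mid\theta_0)$ are positive. If $m<2+e(\nu)$, then*
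$$
\inf\mathcal I_{m,\alpha}<\psi^-_\alpha(\Lambda).
$$

*Proof.* See Appendix 5.2. □

If $(\theta_0,\theta_1)$ is non-degenerate bivariate normal and the arms share a log-concave noise density, both parts apply at every $\alpha$. The threshold $2+e(\nu)$ is then exact for the risk bound itself.

**Remark 1.** Additivity in Theorem 2(a) is not an assumption that the analyst must defend separately from the data. If the observed law equals that of such an additive model, then the model that generated it is additive. Below the threshold, even a perfect fit does not justify the additive model's risk bound.

For Gaussian noise, the condition on the cluster effects can be dropped, and the noise variance may also depend on $U$.

**Proposition 1.** *The observed law determines $\Lambda$ in each of the following cases.*

*(a) $m\ge2$ and, for each arm $a$, $Y_1-Y_2\sim\mathcal N(0,2\sigma_a^2)$ given $A_1=A_2=a$. Each $Q_a$ is then almost surely normal with variance $\sigma_a^2$.*

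*(b) $m\ge4$ and $Q_a=\mathcal N(\theta_a,v_a)$, where $(\theta_0,v_0,\theta_1,v_1)$ is random and $v_0,v_1$ are bounded.*

*Proof.* See Appendix 5.2. □

Part (a) joins Cramér's theorem to the known extremality of Gaussians among positive, positive definite functions [Jaming et al., 2009], so we claim no priority for its one-arm statement. In part (b), both the between-group and the within-group variability depend on the unobserved factor. The sharp lower bound is then $\mathrm{CVaR}_\alpha(\tau+(\sqrt{v_1}-\sqrt{v_0})G)$, with $G$ an independent standard normal variable.

**Example 1.** Take the linear Gaussian model of Nussli and Roth, but let its covariate be unobserved and shared by two units:
$$
Y_j^{(a)}=\mu_a+\beta_aU+\varepsilon_j^{(a)},\qquad U\sim\mathcal N(0,1),\quad \varepsilon_j^{(a)}\mid U\sim\mathcal N(0,\sigma_a^2).
$$
Let $k_\alpha=\mathrm{CVaR}_\alpha(G)$. By (5), the endpoints of $\mathcal I_{2,\alpha}$ are
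$$
\mu_1-\mu_0+k_\alpha\sqrt{(\beta_1-\beta_0)^2+(\sigma_1\mp\sigma_0)^2}. \tag{6}
$$
The lower endpoint is their combined bound. It holds for every model that satisfies Assumption 1 and produces the same observed law.

### 2.2 Estimation and Inference

We now observe $n$ independent clusters with empirical law $\widehat{\mathbb P}_n$. Let $\mathcal M_B$ be the set of all $\Lambda$ with $\mathbb E(Y^{(a)})^2\le B$ in both arms, where $B$ is known. We invert a confidence region for the observed law, as Ignatiadis and Wager [2022] do in empirical Bayes problems.

Fix continuous functions $f_1,f_2,\dots$ on $\{0,1\}^m\times\mathbb R^m$ that are bounded by one and separate probability measures. For $\gamma\in(0,1)$, put
$$
d(\mathbb P,\mathbb P')^2=\sum_{j\ge1}2^{-j}(\mathbb Pf_j-\mathbb P'f_j)^2,\qquad r_n=\frac{1+\sqrt{2\log(1/\gamma)}}{\sqrt n}.
$$
Let $\mathcal C_n=\{\Lambda'\in\mathcal M_B:d(\mathbb P_{\Lambda'},\widehat{\mathbb P}_n)\le r_n\}$, and define
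$$
\widehat\psi^-_\alpha=\inf_{\Lambda'\in\mathcal C_n}\psi_\alpha^-(\Lambda'),\qquad \widehat\psi^+_\alpha=\sup_{\Lambda'\in\mathcal C_n}\psi_\alpha^+(\Lambda').
$$

**Theorem 3.** *For every $\Lambda\in\mathcal M_B$, with probability at least $1-\gamma$,*
$$
\widehat\psi_\alpha^-\le\mathrm{CVaR}_\alpha(\delta)\le\widehat\psi_\alpha^+\qquad\text{for all }\alpha\in(0,1).
$$
*Suppose also that the observed law determines $\Lambda$, as in Theorem 2(a) or Proposition 1. Then there is a function $\omega$, depending on $\Lambda$, $B$ and $d$, with $\omega(r)\to0$ as $r\downarrow0$, such that on the same event*
$$
|\widehat\psi^\pm_\alpha-\psi_\alpha^\pm(\Lambda)|\le\omega(2r_n)/\alpha\qquad\text{for all }\alpha.
$$

*Proof.* See Appendix 5.4. □

**Remark 2.** The proof also covers approximate fit. Suppose the truth lies in $\mathcal M_B$ and its observed law is within distance $r$ of such a $\mathbb P_\Lambda$. Then its identified set extends beyond its own oracle interval by at most $2\omega(r)/\alpha$ on either side. We prove no rate for $\omega$, and it may decay very slowly.

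## 3 Application

We evaluate the population bounds in two hypothetical designs.

**Gaussian twins.** In Example 1, take $\mu_1-\mu_0=-1$, $\beta_1=-\beta_0=1/2$, $\sigma_0=\sigma_1=1$ and $\alpha=0.1$, so that $k_\alpha\approx1.755$. The two marginal distributions differ only by a shift, so the marginal lower bound equals the average effect.

A stronger approach uses the outcomes and assignments of the other $m-1$ units as covariates. These explain a fraction $(m-1)/(m+3)$ of the variance of $U$. Given them, both arms are normal with equal variances. The covariate-assisted lower bound is therefore $-1+k_\alpha\sqrt{(m-1)/(m+3)}$, which stays below the oracle value for every finite $m$. For pairs, the comparison is as follows.

| Information used | Lower bound |
|---|---|
| Marginal distributions | $-1$ |
| The twin's data as a covariate | $-0.215$ |
| The law of the pair and Assumption 1, by (6) | $0.755$ |

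Only the last bound shows that the worst-affected tenth is harmed on average. It is also the only one of the three that uses conditional independence.

**Laplace noise.** Let $\theta_0=0$, and let $\theta_1=\mu\pm s$ with equal probabilities, where $s>0$. Give both arms standard Laplace noise and take $\alpha=1/2$. Four units yield the sharp lower bound $\mu+s$. Appendix 5.3 shows that
$$
\inf\mathcal I_{m,1/2}\le\mu+\tfrac32s^2\qquad\text{for }m\le3. \tag{7}
$$
For $\mu=-0.05$ and $s=0.1$, four units certify a risk of at least $0.05$. With three, the sharp lower bound is at most $-0.035$, however many clusters are sampled. With Gaussian noise, two units would already certify $0.05$.

## 4 Conclusion

When units are i.i.d. given a shared factor, very small clusters can identify the risk bounds that observing the factor would give. For log-concave additive noise and non-constant sub-Gaussian cluster effects, the latent law of an arm is determined exactly from size $2+e(\nu)$ on. Four units suffice for every complete model, which makes four a reasonable design choice when the noise tails are unknown.

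The dependence between one unit's two potential outcomes remains unidentified given $U$, so the risk is still bounded by an interval. Assumption 1 also excludes interference and any further dependence within clusters. Convergence rates and efficient computation of the confidence band are open.

## 5 Appendix

### 5.1 External Theorems

**Phragmén–Lindelöf** [Titchmarsh, 1939]. Let $h$ be holomorphic in a sector of opening less than $\pi/2$ and continuous on its closure. If $|h(z)|\le Ce^{C|z|^2}$ in the sector and $|h|\le B$ on its boundary, then $|h|\le B$ throughout.

**Cramér [1936].** If the convolution of two probability measures is normal, both are normal, possibly degenerate.

**Stieltjes inversion.** If the Cauchy transform of a finite signed measure on $\mathbb R$ extends holomorphically across an open interval, the measure vanishes on that interval.

**Bounded differences** [McDiarmid, 1989]. Suppose a function of $n$ independent variables changes by at most $2/n$ when one of them changes. Then it exceeds its mean by more than $t$ with probability at most $e^{-nt^2/2}$.

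We also recall why Lemma 1 holds. We have
$$
\mathbb E[(\delta-c)_+\mid U]=\int\mathbb P\big(Y^{(0)}\le y,\ Y^{(1)}>y+c\mid U\big)\,dy.
$$
The couplings defining $\Delta^-$ and $\Delta^+$ attain the two Fréchet bounds on the integrand for all $y,c$. In particular, if $F_a$ is the distribution function of $Q_a$, then
$$
\mathbb E[(\Delta^--c)_+\mid U]=\int\big(F_0(y)-F_1(y+c)\big)_+\,dy. \tag{8}
$$
Formula (2) transfers the bounds to the CVaR, and mixtures of the two couplings give all intermediate values.

### 5.2 Omitted Proofs

#### Proof of Theorem 1

**Step 1: completeness.** In (a), suppose $(g\pi)*\nu=0$ with $g\in L^{4/3}(\pi)$. The Fourier transform of $g\pi$ vanishes near zero, where that of $\nu$ does not. It is entire by Hölder's inequality, so $g=0$.

In (b), the measure $\int gP_\theta\,d\pi$ has the continuous $\rho$-density
$$
G_g(y)=\int g(\theta)e^{\theta y-K(\theta)}\pi(d\theta).
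$$
If the measure is zero, then $G_g$ vanishes on $\mathbb N_0$. Polynomials in $e^\theta$ are uniformly dense in the continuous functions on the support of $\pi$, so $g=0$.

**Step 2: an isometry.** Consider any complete model, and write $Pf$ for the function $\theta\mapsto P_\theta f$. By duality, the space $\mathcal F=\{Pf:f\text{ bounded Borel}\}$ is dense in $L^4(\pi)$, and hence in $L^2(\pi)$.

If $Q$ is a $2$-match, then $\mathbb E[Qf\,Qf']=\int Pf\,Pf'\,d\pi$. Thus $Pf\mapsto Qf$ is well defined and extends to a linear isometry $\Phi$ on $L^2(\pi)$. It satisfies $\Phi1=1$ and therefore preserves means.

If $Q$ is a $3$-match, then also
$$
\mathbb E\big[Qf\,(\Phi u)^2\big]=\int Pf\;u^2\,d\pi \tag{9}
$$
for bounded $f$ and all $u\in L^2(\pi)$. This holds on $\mathcal F$ by matching, and both sides are continuous in $u$.

**Step 3: four units.** If $Q$ is a $4$-match, then
$$
\mathbb E\prod_{j=1}^4\Phi u_j=\int\prod_{j=1}^4u_j\,d\pi
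$$
on $\mathcal F$. So $\Phi$ is an $L^4$-isometry there, and the identity extends to $L^4(\pi)$ by density and Hölder's inequality. For bounded $u,v$, expanding the square gives
$$
\mathbb E\big(\Phi(uv)-\Phi u\,\Phi v\big)^2=0.
$$
Hence $\Phi$ is multiplicative on bounded functions. It follows that $\mathbb E\prod_{j\le r}Qf_j=\int\prod_{j\le r}Pf_j\,d\pi$ for all $r$ and all bounded $f_j$. These moments determine the law of $Q$. This proves (c), and sufficiency in (a) when $e(\nu)=2$.

**Step 4: three units.** We show that a complete model with real $\theta$ is $3$-determined if it has the following property.

> **(R)** Let $b\in\mathbb R$ and $g\in L^2(\pi)$. If $\left|\int g\,Pf\,d\pi\right|\le C\int_{\theta\le b}Pf\,d\pi$ for some $C$ and all bounded $f\ge0$, then $g=0$ $\pi$-almost everywhere on $(b,\infty)$.

Let $Q$ be a $3$-match and put $S_b=\Phi\mathbf 1_{(-\infty,b]}$. Fix $\eta>0$ and an event $E\subseteq\{|S_b|>\eta\}$. Let $g=\Phi^*\mathbf 1_E$, where $\Phi^*$ is the adjoint. For bounded $f\ge0$, (9) gives
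$$
0\le\int g\,Pf\,d\pi=\mathbb E[\mathbf 1_EQf]\le\eta^{-2}\,\mathbb E[S_b^2\,Qf]=\eta^{-2}\int_{\theta\le b}Pf\,d\pi.
$$
By (R),
$$
\mathbb E[\mathbf 1_E(1-S_b)]=\int_{\theta>b}g\,d\pi=0.
$$
Since $E$ and $\eta$ are arbitrary, $S_b\in\{0,1\}$ almost surely.

For $b<b'$, the isometry gives $\mathbb E[S_b(1-S_{b'})]=0$, so $S_b\le S_{b'}$. Moreover, $\mathbb ES_b=\pi((-\infty,b])$. Therefore $\theta'=\inf\{b\in\mathbb Q:S_b=1\}$ has law $\pi$, and $S_b=\mathbf 1\{\theta'\le b\}$ almost surely for rational $b$.

The isometries $\Phi$ and $u\mapsto u(\theta')$ agree on these indicators, which span a dense subspace. Hence $Qf=P_{\theta'}f$ almost surely for each bounded $f$. A countable determining class of $f$ gives $Q=P_{\theta'}$.

*Property (R) in (a).* If $e(\nu)=1$, we may reflect so that the right tail is light. Fix $x\ge0$, apply the hypothesis of (R) to $f(y)=\min(e^{xy},N)$, and let $N\to\infty$. Dominated convergence and cancellation of $\int e^{xy}d\nu$ give $|\int ge^{x\theta}d\pi|\le Ce^{xb}$.

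Consider the entire function
$$
h(z)=\int_{\theta>b}g(\theta)e^{z(\theta-b)}\pi(d\theta).
$$
It is bounded on $[0,\infty)$ by $C+\|g\|_1$. It is also bounded on $(-\infty,0]$, where it tends to zero at $-\infty$. Cauchy–Schwarz and sub-Gaussianity give $|h(x+iy)|\le Ce^{Cx^2}$. By Lemma 2, $h\equiv0$, and uniqueness of Fourier transforms proves (R).

*Property (R) in (b).* Comparing densities gives $|G_g(k)|\le Ce^{bk}$ for all $k\in\mathbb N_0$. Let $\sigma$ be the image of $\mathbf 1_{\theta>b}\,ge^{-K}\pi$ under $\theta\mapsto e^{\theta-b}$. This signed measure is carried by a bounded subset of $(1,\infty)$, and its moments $\sigma_k$ are bounded.

We finish with the classical argument for bounded moments. For large $|z|$, the Cauchy transform of $\sigma$ equals $\sum_k\sigma_kz^{-k-1}$. The series extends it holomorphically to $|z|>1$, so $\sigma=0$ by Stieltjes inversion. This proves (R) and completes all sufficiency claims.

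**Step 5: fewer units do not suffice.** For $\eta\in(0,1/2)$, define three substitutes for a Bernoulli$(1/2)$ variable.

- $T_1=1/2$.
- $T_2$ takes the values $1,\eta,-\eta$ with probabilities $1-w$, $w(1+\eta)/2$, $w(1-\eta)/2$, where $w=1/(2-2\eta^2)>1/2$.
- $T_3=(1+Z)/2$, where $Z$ is uniform on $\{\pm\sqrt{1+\eta},\pm\sqrt{1-\eta}\}$. Each value of $T_3$ is within $\eta$ of $0$ or $1$.

Direct calculation gives $\mathbb ET_k^j=1/2$ for $1\le j\le k$. The next moment, $\mathbb ET_k^{k+1}$, differs from $1/2$ by $-1/4$, $-\eta^2/2$ and $\eta^2/16$, respectively.

Draw two independent parameters from $\pi$, order them as $\theta\le\theta'$, and put
$$
Q=(1-T)P_\theta+TP_{\theta'}. \tag{10}
$$
If $T$ is Bernoulli$(1/2)$, this reproduces the model. Now $Q^{\otimes k}$ is a polynomial of degree $k$ in $T$. So $T=T_k$ and $T=1-T_k$ each give a $k$-match, provided that $Q$ is nonnegative. We may choose $\eta$ as a measurable function of $(\theta,\theta')$.

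- The choice $T_1$ is always allowed.
- If $P_{\theta'}\le CP_\theta$, then $T_2$ is allowed for $\eta\le1/C$.
- If $P_\theta\le CP_{\theta'}$, then $1-T_2$ is allowed for $\eta\le1/C$.
- If both inequalities hold, then $T_3$ is allowed for $\eta\le1/C$.

Let $p$ be a log-concave density whose right tail is not light. Its support is unbounded to the right, and the decreasing slopes of $\log p$ are bounded below by some $-\lambda$. Hence
$$
p(y-s)\le e^{\lambda s}p(y)\qquad\text{for all }y\text{ and }s\ge0. \tag{11}
$$
This gives $P_{\theta'}\le CP_\theta$. A left tail that is not light gives the reverse domination. In (b), $P_\theta\le e^{K(\theta')-K(\theta)}P_{\theta'}$ because the outcomes are nonnegative. We thus obtain a $k$-match with $k=1+e(\nu)$ in (a) and $k=2$ in (b).

To see that its law differs from that of the model, take $f=\arctan$. In both families, $P_\theta f$ is strictly increasing in $\theta$. Therefore
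$$
\mathbb E(Qf)^{k+1}-\int(Pf)^{k+1}d\pi
=\mathbb E\Big[\big(\mathbb E[T^{k+1}\mid\theta,\theta']-\tfrac12\big)(P_{\theta'}f-P_\theta f)^{k+1}\Big]\ne0,
$$
since the integrand has a constant sign and is nonzero when $\theta<\theta'$. □

#### Proof of Theorem 2

**(a)** Let $(Q_0',Q_1')\sim\Lambda'$ produce the same observed law. The all-control and all-treated assignments in (1) show that each $Q_a'$ is an $m$-match. It therefore has the same law $\lambda_a$ as $Q_a$. A mixed assignment gives
$$
\mathbb E[Q_0'f\;Q_1'g]=\mathbb E[Q_0f\;Q_1g]
$$
for bounded $f,g$. By completeness, the functions $Q\mapsto Qf$ are dense in $L^2(\lambda_a)$. Cauchy–Schwarz extends the identity to
$$
\mathbb E[u(Q_0')v(Q_1')]=\mathbb E[u(Q_0)v(Q_1)]
$$
for all bounded measurable $u,v$. Hence $\Lambda'=\Lambda$. Lemma 1 and Theorem 1(a) give the remaining statements.

**(b)** Here $\Delta^-=\tau$, so $\psi_\alpha^-(\Lambda)=c+\mathbb E(\tau-c)_+/\alpha$. By (2), it suffices to find a competitor with a strictly smaller value of $\mathbb E(\Delta^--c)_+$.

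Draw $\theta_0$. Then draw two conditionally independent copies of $\theta_1$ and order them as $\theta\le\theta'$. Set $Q_0'=P_{\theta_0}$ and define $Q_1'$ by (10). If the first $m$ conditional moments of $T$ equal $1/2$ and $Q_1'\ge0$, all the measures in (1) are preserved.

By assumption, the event $\{\theta<\theta_0+c<\theta'\}$ has positive probability. Outside it, keep $T$ Bernoulli. On it, put $a=\theta_0+c-\theta>0$ and $b=\theta'-\theta_0-c>0$. With $F$ the distribution function of $\nu$, let
$$
D(y)=F(y+a)-F(y),\qquad D'(y)=F(y)-F(y-b).
$$
These functions are nonnegative, with integrals $a$ and $b$. By (8), the conditional expectation of $(\Delta^--c)_+$ is $H(T)$, where
$$
H(t)=\int\big(tD'(y)-(1-t)D(y)\big)_+\,dy.
$$
We have $H(0)=0$ and $H(1)=b$, so the original model gives $b/2$. Put $\ell(t)=tb-(1-t)a$.

If the right tail is not light, (11) gives $D'\le(b/a)e^{\lambda(a+b)}D$. Hence $H=0$ in a neighbourhood of $0$. If the left tail is not light, then likewise $D\le CD'$, so $H=\ell$ in a neighbourhood of $1$. Choose $\eta$, measurably in $(a,b)$, small enough for the applicable identities and for $Q_1'\ge0$. There are four cases.

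- **Both tails are light.** With $T=T_1$, we get $H(T)=b/2-\frac12\int\min(D,D')<b/2$, because $D$ and $D'$ are both positive in the interior of the support of $\nu$.
- **Only the left tail is light.** With $T=T_2$, we get $\mathbb EH(T)=b(1-w)<b/2$.
- **Only the right tail is light.** With $T=1-T_2$, we get $\mathbb EH(T)=\ell(1/2)+a(1-w)<b/2$.
- **Neither tail is light.** With $T=T_3$, we get $\mathbb EH(T)=\frac12\ell\big((1+\mathbb E|Z|)/2\big)<b/2$, because $\mathbb E|Z|<1$.

In each case $T$ matches $1+e(\nu)\ge m$ moments. Averaging over $(\theta_0,\theta,\theta')$ proves the claim. □

#### Proof of Proposition 1

**(a)** Fix an arm, and let $Q$ be its conditional law in any compatible model. For an event $E$, set
$$
h(z)=e^{\sigma^2z^2}\,\mathbb E\Big[\mathbf 1_E\iint e^{iz(u-u')}Q(du)Q(du')\Big].
$$
Since the observed difference is $\mathcal N(0,2\sigma^2)$, the function $h$ is entire and
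$$
|h(x+iy)|\le e^{\sigma^2(x^2-y^2)}e^{\sigma^2y^2}=e^{\sigma^2x^2}.
$$
For real $x$, the double integral equals $|\widehat Q(x)|^2\ge0$, where $\widehat Q$ is the characteristic function. Thus $0\le h(x)\le1$, and Lemma 2 gives $h\equiv\mathbb P(E)$.

It follows that $|\widehat Q(x)|^2=e^{-\sigma^2x^2}$ almost surely, first for rational $x$ and then for all $x$. By Cramér's theorem, $Q$ is normal with variance $\sigma^2$. The law of a mixed pair is then the joint law of the two conditional means convolved with a known Gaussian law. This determines $\Lambda$.

**(b)** For a $4$-match $Q$ of arm $a$, define
$$
M(s)=\iint\cosh\big(\sqrt s\,(u-u')\big)Q(du)Q(du'),\qquad s\in\mathbb R.
$$
This is positive for $s\ge0$ and equals $|\widehat Q(\sqrt{-s})|^2$ for $s<0$. In the true model it equals $e^{sv_a}$. Matching four units therefore gives $\mathbb E[M(s)M(t)]=\mathbb Ee^{(s+t)v_a}$.

In particular, $M$ is almost surely finite and continuous. Lemma 3 gives $M(s)=e^{sv'}$, so $Q$ is normal by Cramér's theorem. Every competitor is thus described by a law of $(\theta_0,v_0,\theta_1,v_1)$.

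Two treated and two control units reveal
$$
\mathbb E\exp\sum_{a=0}^1\Big(i(s_a+t_a)\theta_a-\tfrac12(s_a^2+t_a^2)v_a\Big).
$$
For fixed $s_a+t_a$, the quantity $s_a^2+t_a^2$ ranges over a half-line. Uniqueness of Laplace transforms, followed by uniqueness of Fourier transforms, determines that law. □

### 5.3 Details for Laplace Noise

By translation, take $\mu=0$. Let $Z=\pm\coth s$ with probability $\frac12\tanh^2s$ each, and $Z=0$ otherwise. Its first three moments are those of a random sign. Put
$$
Q_0'=P_0,\qquad Q_1'=\tfrac{1+Z}2P_s+\tfrac{1-Z}2P_{-s}.
$$
The density ratio of $P_s$ and $P_{-s}$ lies in $[e^{-2s},e^{2s}]$, so $Q_1'\ge0$. This model matches (1) for $m\le3$.

Let $p$ and $F$ be the Laplace density and distribution function. Since $\|p'\|_1=1$,
$$
\mathbb E\big[|\Delta^-|\mid Z\big]\le\tfrac12\int|F(y+s)+F(y-s)-2F(y)|\,dy+|Z|s\le\tfrac12s^2+|Z|s.
$$
We have $\mathbb E|Z|=\tanh s\le s$ and $\mathbb E\Delta^-=0$. Taking $c=0$ in (2) gives $\mathrm{CVaR}_{1/2}(\Delta^-)\le\mathbb E|\Delta^-|\le\frac32s^2$, which proves (7).

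### 5.4 Details for Estimation and Inference

*Proof of Theorem 3.* We have $\mathbb E\,d(\widehat{\mathbb P}_n,\mathbb P_\Lambda)^2\le1/n$, and changing one cluster changes the distance by at most $2/n$. By bounded differences, $\Lambda\in\mathcal C_n$ with probability at least $1-\gamma$. On this event, Lemma 1 gives simultaneous coverage. Also, every $\Lambda'\in\mathcal C_n$ satisfies $d(\mathbb P_{\Lambda'},\mathbb P_\Lambda)\le2r_n$.

Let $\omega(r)$ be the supremum of $\alpha|\psi_\alpha^\pm(\Lambda')-\psi_\alpha^\pm(\Lambda)|$ over both signs, all $\alpha$, and all $\Lambda'\in\mathcal M_B$ with $d(\mathbb P_{\Lambda'},\mathbb P_\Lambda)\le r$. It remains to show that $\omega(r)\to0$.

Take $\Lambda_k\in\mathcal M_B$ with $d(\mathbb P_{\Lambda_k},\mathbb P_\Lambda)\to0$. The sets $\{Q:\int y^2dQ\le R\}$ are weakly compact, so Markov's inequality shows that $(\Lambda_k)$ is tight. The map $\Lambda'\mapsto\mathbb P_{\Lambda'}$ is weakly continuous. Every limit point therefore has observed law $\mathbb P_\Lambda$ and must equal $\Lambda$.

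By Skorokhod's representation, we may assume that the random pairs of measures converge weakly almost surely. Their quantile functions then converge almost everywhere, so $\Delta_k^\pm\to\Delta^\pm$ almost surely. Since $\mathbb E(\Delta_k^\pm)^2\le4B$, they also converge in $L^1$. Finally, (2) gives
$$
\sup_\alpha\ \alpha\,|\psi^\pm_\alpha(\Lambda_k)-\psi_\alpha^\pm(\Lambda)|\le\mathbb E|\Delta_k^\pm-\Delta^\pm|\to0. \qquad\square
$$

## References

E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.

M. Arellano and S. Bonhomme. Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies*, 79, 2012.

S. Cambanis, G. Simons, and W. Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 36, 1976.

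H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41, 1936.

Y. Fan, E. Guerre, and D. Zhu. Partial identification of functionals of the joint distribution of "potential outcomes". *Journal of Econometrics*, 197, 2017.

Y. Fan and S. S. Park. Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 26, 2010.

G. H. Hardy. A theorem concerning Fourier transforms. *Journal of the London Mathematical Society*, 8, 1933.

Y. Hu and S. M. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76, 2008.

N. Ignatiadis and S. Wager. Confidence intervals for nonparametric empirical Bayes analysis. *Journal of the American Statistical Association*, 117, 2022.

P. Jaming, M. Matolcsi, and S. G. Révész. On the extremal rays of the cone of positive, positive definite functions. *Journal of Fourier Analysis and Applications*, 15, 2009.

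W. Ji, L. Lei, and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.

N. Kallus. Treatment effect risk: Bounds and inference. *Management Science*, 69, 2023.

I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20, 1967.

S. Lin, Z. Gao, J. Blanchet, and P. Glynn. Causal partial identification via conditional optimal transport. arXiv:2506.00257, 2025.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.

E. Nussli and V. Roth. Treatment effect risk: Bounds and inference. Preprint, ETH Zürich.

R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26, 2002.

E. C. Titchmarsh. *The Theory of Functions*, second edition. Oxford University Press, 1939.

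R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2019.
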